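# Gradient-Free Methods for Constrained Convex Stochastic Optimization without Lipschitz Bounds: Value Noise, Learned Metrics, and the Limits of Pairing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a feasible stochastic program with $m$ functional constraints on an arbitrary convex body in $\mathbb R^d$. Only function values are observed, and a paired query evaluates all functions at two points on one random sample. We assume that the sample functions are convex, that their values have centered $p$th moment at most $\sigma^p$ at each point ($p\ge2$), and that their means are bounded by $B$. No Lipschitz bound, Slater point, or query outside the domain is needed.

For $\varepsilon\le\sigma\le B$, a method that learns its metric from clipped differences finds an $\varepsilon$-solution with
$$\widetilde{\mathcal O}\big(d^2\sigma^2/\varepsilon^2+d^3(\sigma/\varepsilon)^{p/(p-1)}\big)$$
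evaluations, where $B$ and $m$ enter only through logarithms. For $p>2$ and sufficiently small $\varepsilon$, this is optimal up to logarithms. It is then smaller, by a factor $\sqrt d$ up to logarithms, than the known lower bound for unpaired evaluations.

Some second term is necessary. On the ball, for large $d$ and $\sigma/\varepsilon$ at least polylogarithmic, every paired method needs $\widetilde\Omega(\min\{d^2B^2/\varepsilon^2,\ d^{5/2}\sigma/\varepsilon\})$ evaluations, and we attain the first branch. With $d+1$ points per sample, $\widetilde{\mathcal O}(d^2\sigma^2/\varepsilon^2)$ evaluations suffice for every $\varepsilon\le\sigma$. The exact second term for pairs remains open.

**Keywords:** stochastic optimization; zeroth-order oracle; functional constraints; common random numbers; variable metric; oracle lower bounds.

## 1 Introduction

We consider the program

$$\min_{x\in X}\ f_0(x):=\mathbb E F_0(x,\xi)\quad\text{subject to}\quad f_i(x):=\mathbb E F_i(x,\xi)\le0,\qquad i=1,\dots,m, \tag{1}$$

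where $X\subset\mathbb R^d$ is a known convex body and each $F_i(\cdot,\xi)$ is convex. The algorithm sees only values of $F=(F_0,\dots,F_m)$. A *paired query* returns $F(x^+,\xi)$ and $F(x^-,\xi)$ for one fresh sample $\xi$.

The theory of paired queries measures noise through slopes. For $M$-Lipschitz samples on a set of diameter $D_X$, the standard complexity is $dM^2D_X^2/\varepsilon^2$ [Duchi et al., 2015, Shamir, 2017]. Abronin, Gasnikov, and Dvinskikh [Abronin et al., 2026a, Abronin et al., 2026b] carry this order in $d$ and $\varepsilon$ over to (1). They assume a bound on the random Lipschitz moduli, a Slater point, an oracle on a neighborhood of $X$, and a separate bound on the noise of the constraint values.

The theory of unpaired queries measures noise through values. With unit second moments, the unconstrained problem can be solved on every convex body with $\widetilde{\mathcal O}(d^{2+1/\sqrt2}/\varepsilon^2)$ evaluations [Obozov et al., 2027]. At least $\Omega(d^{5/2}/\varepsilon^2)$ are needed when $\varepsilon\lesssim d^{-1/4}$ [Rajaraman, Han, 2026]. The latter bound uses additive noise, so its sample functions are convex.

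These two measures can be far apart. If $F_0(x,\xi)=\|Cx-\xi\|_2$ with $\|\xi\|_2\le1$, the values fluctuate by at most $2$ for every matrix $C$. The Lipschitz constant, and in general the gradient noise, grow with $\|C\|$. We ask what pairing achieves when only the value noise $\sigma$ is controlled.

Theorem 1 shows that at high accuracy, with more than two moments, problem (1) costs $\widetilde{\mathcal O}(d^2\sigma^2/\varepsilon^2)$ paired evaluations. This is the cost of minimizing one linear function on a ball. The variance of the usual two-point estimator cannot be bounded in terms of $\sigma$, and our proof does not bound it. Instead, large differences enlarge a metric, and the growth of its determinant pays for their variance. Convexity of the samples keeps the metric from growing too fast in the direction of the solution.

In the Lipschitz theory, larger groups of points per sample do not improve the worst-case total number of evaluations [Duchi et al., 2015]. Here they can. When $\sigma/\varepsilon$ is a sufficiently large power of $\log d$ and $B=d^{1/4}\sigma$, pairs need $\widetilde\Omega(d^{5/2})$ evaluations on the ball (Theorem 4). Groups of $d+1$ points need only $\widetilde{\mathcal O}(d^2)$ (Theorem 3).

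Several tools come from earlier work. Shifted smoothing is taken from [Abronin et al., 2026a], and differencing at a perturbed point follows [Lee et al., 2018]. Our treatment of constraints combines switching [Polyak, 1967] with exponential weights [Freund, Schapire, 1997]. The metric update is related to the online Newton step [Hazan et al., 2007] and its bandit versions [Lattimore, György, 2023, Fokkema et al., 2024]. Those versions estimate the Hessian of a smoothed mean, whereas ours estimates a clipped second moment of sample gradients. Theorem 4 builds on the hidden tube of [Rajaraman, Han, 2026].

## 2 Problem, accuracy criteria, and oracle models

Write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $\|x\|_A^2=x^\top Ax$, and $\operatorname{clip}_\tau$ for truncation to $[-\tau,\tau]$. The symbols $\widetilde{\mathcal O},\widetilde\Omega,\widetilde\Theta$ hide powers of logarithms of $d$, $m+1$, $B/\varepsilon$, and the inverse failure probability. In lower bounds they also hide powers of $p$. Constants $c,C$ are positive and universal.

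### 2.1 Basic assumptions

**Assumption 1 (Convex samples).** The set $X$ is compact and convex with nonempty interior. Each $F_i$ is jointly measurable, and $F_i(\cdot,\xi)$ is almost surely finite and convex on $X$. Problem (1) is feasible, and its infimum is denoted by $f_0^\star$.

**Assumption 2 (Value noise and range).** For known $p\ge2$, $\sigma$, and $B$, and for all $i$ and $x\in X$,
$$\|F_i(x,\xi)-f_i(x)\|_{L_p}\le\sigma,\qquad |f_i(x)|\le B .$$

The moment condition concerns one point and one component at a time. Since $\sigma$ and $B$ may be increased, we assume $0<\varepsilon\le\sigma\le B$ throughout.

**Definition 1 (Accuracy).** A point $\widehat x\in X$ is an $\varepsilon$-solution if $f_0(\widehat x)\le f_0^\star+\varepsilon$ and $f_i(\widehat x)\le\varepsilon$ for $i\ge1$.

Upper bounds hold with probability at least $1-\beta$. Taking $\beta=\varepsilon/B$ gives expected residual and expected maximum violation at most $3\varepsilon$.

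### 2.2 Oracle models

**Definition 2 ($k$-point vector oracle).** The algorithm chooses at most $k$ points of $X$. The oracle then draws a fresh $\xi$ and returns $F(x,\xi)$ at each chosen point. Every point costs one *call*.

Let $Q_k$ be the smallest deterministic budget of calls with which a randomized algorithm finds an $\varepsilon$-solution with probability at least $2/3$, on every instance satisfying Assumptions 1–2.

## 3 Shifted smoothing and a switching scheme

Set
$$\varepsilon_s=\varepsilon/6,\qquad s=10\sigma,\qquad L=C_L\log\big(2d(m+1)B/\varepsilon\big),$$
where $C_L$ is a sufficiently large universal constant.

### 3.1 Reduction to level instances

**Definition 3 (Level instance).** A level instance consists of a convex body $X'\subseteq\mathbb B$ containing $0$ and random convex functions $H_0,\dots,H_m$ defined near $X'$. Each $H_i$ is almost surely differentiable at each fixed $x\in X'$. Its mean $h_i$ has oscillation at most $2B$ on $X'$, and

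$$\|H_i(x)-h_i(x)\|_{L_p}\le2\sigma,\qquad \mathbb E\|\nabla H_i(x)\|^2\le e^L\varepsilon_s^2 . \tag{2}$$

The instance is *solvable* if all $h_i\le0$ on a ball $\mathcal B\subseteq X'$ of radius $e^{-L}$. The center of this ball is denoted by $x^\circ$.

Three queries are available, each on a fresh copy of $H$:

- a *value query* returns all $H_i(x)$ and costs one call;
- a *slope query* returns $\langle\nabla H_i(x),u\rangle$ for chosen $i,u$ and costs two calls;
- a *gradient query* returns $\nabla H_i(x)$ for a chosen $i$ and costs $d+1$ calls.

**Lemma 1 (Reduction).** *Suppose a routine always makes at most $N$ calls and, on solvable level instances, returns with probability at least $3/4$ a point $x\in X'$ with $\max_ih_i(x)\le2\varepsilon_s$. Then, under Assumptions 1–2, an $\varepsilon$-solution of (1) can be found with $\widetilde{\mathcal O}(N+\sigma^2/\varepsilon^2)$ calls. The two-point oracle suffices if the routine makes no gradient queries. Otherwise the $(d+1)$-point oracle suffices.*

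The gradient bound in (2) is very weak. It follows from convexity after a slight contraction of $X$ and affects only logarithms.

### 3.2 Algorithm

All three methods share the following scheme. They differ in the *center rule* that produces the points $x_t\in X'$. Each rule comes with a number $\eta>0$, called its rate.

**Algorithm 1 (Switching scheme).** Set
$$T=\Big\lceil\frac{400}{\eta\varepsilon_s}\Big\rceil,\qquad \lambda_y=\frac{\varepsilon_s}{4s^2},\qquad \Lambda_*=\frac{\log(20(m+1))}{\lambda_y},\qquad G_0=\dots=G_m=0 .$$
For $t=0,\dots,T-1$:

1. *Screening.* Use $\mathcal O(\log(2(m+1)T))$ value queries and median-of-means to obtain estimates $\widehat h_i$. With probability at least $1-1/(20T)$, all of them are within $2\sigma$ of $h_i(x_t)$. In that case the screening is *accurate*.
2. *Coarse step.* If some $\widehat h_i>4\sigma$, fix such an $i$. A *gradient sample* for this step is $g=\nabla H_i(x_t)$.
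3. *Fine step.* Otherwise call $i$ *active* if $\widehat h_i\ge-4\sigma$, and fix the distribution $y_i\propto e^{\lambda_yG_i}$. A gradient sample is formed by drawing $i\sim y$ and taking $g=\nabla H_i(x_t)$ if $i$ is active, and $g=0$ if not. Make a fresh value query. Put $o_i=\operatorname{clip}_{1/\lambda_y}H_i(x_t)$ for active $i$ and $o_i=0$ otherwise. Add $o_i-\varepsilon_s$ to every $G_i$.
4. Let the center rule compute $x_{t+1}$ by querying fresh independent gradient samples.
5. If $\Lambda:=\lambda_y^{-1}\log\sum_ie^{\lambda_yG_i}\le-\Lambda_*$, stop and return the average of the centers of all fine steps.

If the loop ends without stopping, return $0$.

### 3.3 The one-sided inequality

In a fine step, put $\bar h_i=h_i(x_t)$ for active $i$ and $\bar h_i=0$ otherwise, and let $\Delta=\sum_iy_i\bar h_i$. In a coarse step, let $\Delta=2\sigma$. Expectations within a step are conditional on the history, including the screening.

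**Lemma 2 (One-sided inequality).** *Suppose the instance is solvable and the screening is accurate. For each $x\in\mathcal B$ there is a random variable $Y$ such that*

$$\langle g,x_t-x\rangle\ge Y,\qquad \mathbb EY=\Delta,\qquad \|Y\|_{L_p}\le s . \tag{3}$$

Indeed, convexity of $H_i$ and $h_i(x)\le0$ give
$$\langle\nabla H_i(x_t),x_t-x\rangle\ge h_i(x_t)+\mathcal N_i,\qquad \mathcal N_i=(H_i-h_i)(x_t)-(H_i-h_i)(x).$$
The variable $\mathcal N_i$ is centered and has $L_p$ norm at most $4\sigma$. In a coarse step, $h_i(x_t)\ge2\sigma$, and we take $Y=2\sigma+\mathcal N_i$. For an active index, $|h_i(x_t)|\le6\sigma$, and we take $Y=h_i(x_t)+\mathcal N_i$. For an inactive index, we take $Y=0$.

**Definition 4 (Admissible rule).** A center rule is admissible if $\eta\le\varepsilon_s/(12s^2L)$ and, on every solvable instance, it has a potential $\Phi\ge0$ with initial value at most $4$ such that

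$$\mathbb E\Phi_+\le\Phi-\eta\,(\Delta-\varepsilon_s/4)+5/T \tag{4}$$

at every accurately screened step with $\Phi\le100$. The subscript $+$ denotes the value after the step.

**Lemma 3 (Correctness of switching).** *With an admissible rule and a solvable instance, Algorithm 1 returns a point with $\max_ih_i\le2\varepsilon_s$ with probability at least $0.85$.*

## 4 A paired method with a learned metric

Define
$$\psi(t)=\int_0^te^{-u^2/2}\,du,\qquad \phi(t)=\int_1^{e^L}\big(1-e^{-t^2/(2u^2)}\big)\frac{du}u .$$
The function $\psi$ is a soft clip. The function $\phi$ takes values in $[0,L]$ and responds to slopes at every scale up to $e^L$. Set

$$b=\frac1{(200dL)^2},\qquad K=s\Big(\frac{8s}{\varepsilon_s}\Big)^{1/(p-1)},\qquad \tau=\frac{2s^2}{\varepsilon_s}+160\,dLK,\qquad \eta=\frac{40b}{\tau}. \tag{5}$$

**Algorithm 2 (Learned-metric center rule).** The state is $(x,A)$, initially $(0,I)$. One step is as follows.

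1. Draw independent $\omega,\omega'\sim N(0,I)$. For independent gradient samples $g,g'$, query
$$D=\langle g,A^{-1/2}\omega\rangle/\tau,\qquad D'=\langle g',A^{-1/2}\omega'\rangle/\tau .$$
2. Put $\widetilde x=x-20b\,\psi(D)A^{-1/2}\omega$.
3. Put $\widetilde A=A^{1/2}\big[I+b\,\phi(D')(\omega'\omega'^\top-I)\big]A^{1/2}$.
4. Let $x_+$ be the projection of $\widetilde x$ onto $X'$ in the norm $\|\cdot\|_{\widetilde A}$, and let $A_+=\widetilde A+I/T$.

Since $bL\le1/2$, the matrix $\widetilde A$ is positive definite. Hence $A\succeq I/T$ at all times.

**Lemma 4 (Drift of the learned metric).** *Algorithm 2 is admissible, with potential*

$$\Phi=\|x-x^\circ\|_A^2+\frac{e^{-2L}\operatorname{tr}A-\log\det A}{dL}+2 . \tag{6}$$

**Theorem 1 (Paired complexity under value noise).** *Under Assumptions 1–2, with $\varepsilon\le\sigma\le B$, the two-point oracle yields an $\varepsilon$-solution with probability at least $1-\beta$ after*

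$$\widetilde{\mathcal O}\left(\frac{d^2\sigma^2}{\varepsilon^2}+d^3\Big(\frac\sigma\varepsilon\Big)^{p/(p-1)}\right) \tag{7}$$

*calls. If the value noise is $\sigma$-sub-Gaussian at each point, the second term can be replaced by $d^3\sigma/\varepsilon$.*

For $p>2$, the first term dominates when $\varepsilon\le\sigma d^{-(p-1)/(p-2)}$. For sub-Gaussian noise, it dominates when $\varepsilon\le\sigma/d$.

## 5 Two density-based center rules

The next two rules supply the comparisons needed in Section 6. Each maintains a log-concave density $\pi$ on $X'$, initially uniform. The center $x_t$ is its mean, and $\Sigma$ is its covariance. We count oracle calls only and treat integration against $\pi$ as free.

By the standard moment inequalities for log-concave laws [Lovász, Vempala, 2007], there is a universal $C_0\ge1$ such that every centered real log-concave variable $U$ satisfies

$$\mathbb EU^2\le C_0(\mathbb EU_+)^2,\qquad\text{and}\qquad \log\mathbb Ee^U\le C_0\,\mathbb EU^2\ \text{ if }\ \mathbb EU^2\le1/C_0 . \tag{8}$$

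### 5.1 Pairs and a moderate range

Take $\lambda=c\,\varepsilon_s/(dB^2)$ and $\tau_1=1/(\lambda\sqrt{C_0d})$. Draw $\omega$ uniformly from the sphere of radius $\sqrt d$, make one slope query, and update

$$q=\lambda\operatorname{clip}_{\tau_1}\!\big(\langle g,\Sigma^{1/2}\omega\rangle\big)\,\Sigma^{-1/2}\omega,\qquad \pi_+(x)\propto\pi(x)e^{-\langle q,x\rangle}. \tag{9}$$

**Theorem 2 (Range-dependent paired bound).** *Under Assumptions 1–2, including $p=2$, the two-point oracle yields an $\varepsilon$-solution with probability at least $1-\beta$ after $\widetilde{\mathcal O}(d^2B^2/\varepsilon^2)$ calls.*

This rule is mirror descent with the entropic barrier [Bubeck, Eldan, 2015]. Barriers are known to replace Lipschitz assumptions for bounded losses [Lattimore, 2024]. The additional observation here is that pointwise second moments suffice.

### 5.2 Groups of $d+1$ points

Take $\lambda=c\,\varepsilon_s/\sigma^2$, make one gradient query, and update

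$$\pi_+(x)\propto\pi(x)\,\Psi\big(\lambda\langle g,x_t-x\rangle\big),\qquad \Psi(u)=\begin{cases}e^u,&u\le0,\\ 1+\dfrac{u}{1+C_0u},&u\ge0.\end{cases} \tag{10}$$

**Theorem 3 (Many points per sample).** *Under Assumptions 1–2, including $p=2$, the $(d+1)$-point oracle yields an $\varepsilon$-solution with probability at least $1-\beta$ after $\widetilde{\mathcal O}(d^2\sigma^2/\varepsilon^2)$ calls.*

This is a soft center-of-gravity method. Related ideas are log-concave density updates in corrupted search [Paes Leme et al., 2022] and mini-batched cutting planes [Gladin et al., 2022].

## 6 Oracle lower bounds and sharpness

Throughout this section,

$$d\ge d_0,\qquad \sigma/\varepsilon\ge32\ell^2,\qquad \ell:=C_1\,p\log(d\sigma/\varepsilon), \tag{11}$$

where $d_0$ and $C_1$ are sufficiently large universal constants. The hard instances have constant inactive constraints.

The first bound adapts the usual Gaussian construction [Shamir, 2013, Duchi et al., 2015] to an arbitrary body.

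**Proposition 1 (Any number of points).** *Suppose an affine image of $X$ lies between $\mathbb B$ and $R\mathbb B$, where $1\le R\le d$, and suppose $B\ge R\sigma$. Under (11), for every $k$,*
$$Q_k\ge c\,\ell^{-4}d^2\sigma^2/\varepsilon^2 .$$

One may take $R=1$ for the ball and, by John's theorem, $R=d$ for every convex body.

**Theorem 4 (The additional cost of pairs).** *Let $X=\mathbb B$ and $B\ge\sigma$. Under (11),*

$$Q_2\ge\frac c{\ell^5}\min\left\{\frac{d^2B^2}{\varepsilon^2},\ \frac{d^{5/2}\sigma}{\varepsilon}\right\}. \tag{12}$$

Pairing cancels the additive noise used in [Rajaraman, Han, 2026]. Our noise instead has steep slopes across the hidden tube. A maximum over logarithmically many scales keeps the samples convex and their values concentrated.

**Corollary 1 (Sharp regimes).** *Fix $p\ge2$ and assume (11). In (a) and (b), let $X$ be a ball, or let $X$ be arbitrary and $B\ge d\sigma$.*

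*(a) If $p>2$ and $\varepsilon\le\sigma d^{-(p-1)/(p-2)}$, then $Q_2=\widetilde\Theta(d^2\sigma^2/\varepsilon^2)$.*

*(b) For every $k\ge d+1$, one has $Q_k=\widetilde\Theta(d^2\sigma^2/\varepsilon^2)$.*

*(c) On the ball, if $B=\mathcal O(\sigma)$ or $B^2\le\sqrt d\,\sigma\varepsilon$, then $Q_2=\widetilde\Theta(d^2B^2/\varepsilon^2)$.*

Each part follows by comparing Theorems 1–3 with Proposition 1 and Theorem 4.

**Table 1.** Calls on the ball for fixed $p$, with logarithms omitted. The new lower bounds assume (11). The first row quotes unconstrained results for the expected error.

| Points per sample | Upper bound | Lower bound |
|---|---|---|
| $1$ | $d^{2+1/\sqrt2}B^2/\varepsilon^2$ [Obozov et al., 2027] | $d^{5/2}\sigma^2/\varepsilon^2$ for $\varepsilon\lesssim\sigma d^{-1/4}$ [Rajaraman, Han, 2026] |
| $2$ | $\min\{d^2B^2/\varepsilon^2,\ d^2\sigma^2/\varepsilon^2+d^3(\sigma/\varepsilon)^{p/(p-1)}\}$ | $d^2\sigma^2/\varepsilon^2+\min\{d^2B^2/\varepsilon^2,\ d^{5/2}\sigma/\varepsilon\}$ |
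| $\ge d+1$ | $d^2\sigma^2/\varepsilon^2$ | $d^2\sigma^2/\varepsilon^2$ |

## 7 Conclusion

For convex samples, a bound on the value noise can replace the Lipschitz, Slater, and enlarged-domain assumptions. With more than two moments, the high-accuracy minimax cost of paired queries is $d^2\sigma^2/\varepsilon^2$ up to logarithms. In that regime the second point saves a polynomial factor in $d$, and further points save at most logarithms. At moderate accuracy and large range, further points can save another polynomial factor.

## A Proofs and technical details

### A.1 Proof of Lemma 1

*Step 1: construction.* By John's theorem, an affine change of variables gives $d^{-1}\mathbb B\subseteq X\subseteq\mathbb B$. The assumptions are unaffected. Put
$$\vartheta=\frac{\varepsilon_s}{12B},\qquad r=\frac\vartheta d,\qquad r_0=\frac{r\varepsilon_s}{8B},\qquad \delta=\frac{r_0}{\sqrt d},\qquad X'=(1-2\vartheta)X .$$
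Then $X'+2r\mathbb B\subseteq X$. Hence each $f_i$ is $2B/r$-Lipschitz on $X'+r\mathbb B$, where it changes by at most $\varepsilon_s/4$ over distance $r_0$.

Let $v$ have independent coordinates with density $\varphi(t)=\cos^2(\pi t/2)$ on $[-1,1]$, and let $\zeta\sim N(0,I)$. The algorithm draws both afresh for each query. Given a trial objective level $c_0$, put $c_i=0$ for $i\ge1$ and define
$$H_i(x)=F_i(x+\delta v,\xi)+p^{-1/2}\varepsilon_s\langle\zeta,x\rangle-c_i-\varepsilon_s .$$
This function is convex. It is almost surely differentiable at a fixed $x\in X'$, because $x+\delta v$ has a density. Its mean has oscillation at most $2B$. Jensen's inequality and the Lipschitz bound give

$$f_i(x)\le h_i(x)+c_i+\varepsilon_s\le f_i(x)+\varepsilon_s/4 . \tag{13}$$

The centered $L_p$ norm of $H_i(x)$ is at most $\sigma+\varepsilon_s/2+\varepsilon_s\le2\sigma$. At $z=x+\delta v$, convexity gives
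$$|\partial_jF_i(z,\xi)|\le\max_\pm|F_i(z\pm re_j,\xi)-F_i(z,\xi)|/r .$$
Thus $\mathbb E\|\nabla H_i(x)\|^2\le32dB^2/r^2+d\varepsilon_s^2\le e^L\varepsilon_s^2$, and (2) holds.

If $c_0>f_0^\star$, choose $x\in X$ with $f_i(x)\le c_i$ for all $i$, and set $x^\circ=(1-3\vartheta)x$. Convexity gives $f_i(x^\circ)\le c_i+\varepsilon_s/2$. The ball $x^\circ+r_0\mathbb B$ lies in $X'$, and (13) gives $h_i\le0$ on it. Since $r_0\ge e^{-L}$, the instance is solvable.

*Step 2: simulation of derivatives.* For a unit vector $u$ and $0<\gamma\le r$, answer a slope query by $[H_i(x+\gamma u)-H_i(x)]/\gamma$. Conditionally on $(v,\xi)$, this answer and the exact slope are Gaussian with variance $\varepsilon_s^2/p$. By convexity, their means differ by an amount $\mathcal R$ satisfying
$$0\le\mathcal R\le\big[F_i(z+\gamma u,\xi)+F_i(z-\gamma u,\xi)-2F_i(z,\xi)\big]/\gamma .$$
We have $\|\varphi'\|_{L_1}=2$ and $\|\varphi''\|_{L_1}=2\pi$. Therefore the second derivative of $x\mapsto\mathbb Ef_i(x+\delta v)$ along $u$ is at most $7dB/\delta^2$, and $\mathbb E\mathcal R\le7dB\gamma/\delta^2$.

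The simulated and exact answers thus differ in total variation by at most $7\sqrt p\,dB\gamma/(\delta^2\varepsilon_s)$. A gradient query uses the $d$ coordinate differences on one sample, and its error is at most $d$ times this bound. Choose $\gamma$ so that the errors over $N$ queries sum to at most $1/4$. The simulated routine then succeeds with probability at least $1/2$ on solvable instances, and all its queries lie in $X$.

*Step 3: bisection.* To test a level $c_0$, run the routine $\mathcal O(\log(L/\beta))$ times. Estimate all $f_i$ at each output to accuracy $\varepsilon_s$ by median-of-means. Accept an output if every estimate of $f_i-c_i$ is at most $4\varepsilon_s$. Outside an event of probability $\beta$, the following hold in all $\mathcal O(L)$ tests:

- If $c_0>f_0^\star$, some output has $f_i-c_i\le3\varepsilon_s$ for all $i$ by (13), and is accepted.
- Every accepted output has $f_i-c_i\le5\varepsilon_s$ for all $i$.

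Bisect $[-B,2B]$, keeping an accepted upper endpoint and a lower endpoint at most $f_0^\star$. When the interval has length at most $\varepsilon_s$, the point stored for the upper endpoint is a $6\varepsilon_s$-solution. □

### A.2 Proof of Lemma 3

Consider an accurately screened fine step. For active $i$ we have $\mathbb EH_i(x_t)^2\le s^2$, so $|\mathbb Eo_i-\bar h_i|\le\lambda_ys^2/4$. Since $e^u\le1+u+\frac34u^2$ for $|u|\le1$, all indices satisfy

$$\mathbb Ee^{\pm\lambda_yo_i}\le1\pm\lambda_y\bar h_i+\lambda_y\varepsilon_s/4 . \tag{14}$$

Jensen's inequality then gives $\mathbb E\Lambda_+\le\Lambda+\Delta-3\varepsilon_s/4$. In a coarse step, $\Lambda_+=\Lambda$ and $\Delta\ge\varepsilon_s$.

Define
$$Z_t=\Phi_t+\eta(\Lambda_t+2\Lambda_*)+t\eta\varepsilon_s/4 .$$
Freeze this process when the algorithm stops, when a screening is inaccurate, or when $Z_t\ge100$. One step lowers $\Lambda$ by at most $1/\lambda_y+\varepsilon_s\le\Lambda_*$, so all three summands remain nonnegative. Before freezing, $\Phi_t<100$ and (4) applies. Since $5/T\le\eta\varepsilon_s/4$, the frozen process is a supermartingale.

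Admissibility gives $\eta\Lambda_*\le1/3$. Also $\Lambda_0\le\Lambda_*$, so $Z_0\le5$. By the maximal inequality, the process reaches $100$ with probability at most $1/20$. An inaccurate screening occurs with probability at most $1/20$. Outside these events the algorithm stops, because $T\eta\varepsilon_s/4\ge100$.

By (14), the process $\exp\big(\lambda_y\sum(\bar h_i-o_i-\varepsilon_s/4)\big)$, summed over fine steps and frozen in the same way, is also a nonnegative supermartingale. With probability at least $19/20$, these sums never exceed $\Lambda_*$ for any $i$. At the stopping time,
$$\sum(o_i-\varepsilon_s)=G_i\le\Lambda\le-\Lambda_* .$$
Adding the two inequalities shows that the average of $\bar h_i$ over fine steps is at most $5\varepsilon_s/4$. Accurate screening implies $h_i(x_t)\le\bar h_i$. Convexity of $h_i$ completes the proof. □

### A.3 Proofs of Lemma 4 and Theorem 1

The bound on $\eta$ in Definition 4 follows from (5). Since $e^{-2L}u-\log u\ge1-2L$ for $u>0$, we have $\Phi\ge\|x-x^\circ\|_A^2$. Initially $\Phi\le4$.

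Fix an accurately screened step with $\Phi\le100$, and put
$$z=A^{1/2}(x-x^\circ),\qquad \widetilde g=A^{-1/2}g/\tau,\qquad a=\|\widetilde g\|^2,$$
$$w=(1+a)^{-1/2},\qquad \nu=1-w,\qquad \bar\nu=\mathbb E\nu .$$
Then $\|z\|\le10$, and $\min\{a,1\}\le4\nu$ by concavity in $a$.

*Step 1: Gaussian identities.* Given $g$, the variable $D=\langle\widetilde g,\omega\rangle$ is $N(0,a)$. Integration by parts gives
$$\mathbb E_\omega[\psi(D)\omega]=w\,\widetilde g,\qquad \mathbb E_\omega[\phi(D)(\omega\omega^\top-I)]=\chi(a)\,\widetilde g\widetilde g^\top,$$
where
$$\chi(a)=\mathbb E_\omega\phi''(D)=\int_1^{e^L}(u^2+a)^{-3/2}\,du .$$
Integrating gives $a\chi(a)=(1+ae^{-2L})^{-1/2}-w$. Thus $\nu-ae^{-2L}\le a\chi(a)\le\nu$. Since $\nu/a=w^2/(1+w)$, we also have $\chi(a)\le w^2$. The matrix $\Xi=\mathbb E[\chi(a)\widetilde g\widetilde g^\top]$ therefore satisfies

$$0\preceq\Xi\preceq\mathbb E[w^2\widetilde g\widetilde g^\top],\qquad \bar\nu-e^{-2L}\mathbb Ea\le\operatorname{tr}\Xi\le1 . \tag{15}$$

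Next, $\psi(D)^2\le\min\{D^2,\pi/2\}$ and $\phi(D)^2\le L^2\min\{D^2,1\}$. The relevant Gaussian moments are
$$\mathbb E_\omega D^2\|\omega\|^2=(d+2)a,\qquad \mathbb E\|\omega\omega^\top-I\|_F^2=d(d+1),$$
$$\mathbb E_\omega D^2\|\omega\omega^\top-I\|_F^2=\big((d+2)^2+d\big)a .$$
They imply

$$\mathbb E\,\psi(D)^2\|\omega\|^2\le12d\,\bar\nu,\qquad \mathbb E\,\phi(D)^2\|\omega\omega^\top-I\|_F^2\le40d^2L^2\bar\nu . \tag{16}$$

*Step 2: growth of the metric.* Use $A_+\succeq\widetilde A$ and the inequality $\log(1+u)\ge u-u^2$ for $u\ge-1/2$. By (15)–(16),
$$\mathbb E\log\det A_+-\log\det A\ge b\operatorname{tr}\Xi-40b^2d^2L^2\bar\nu\ge\frac b2\bar\nu-e^{-2L}\mathbb Ea .$$
By (2) and $A\succeq I/T$,
$$\mathbb Ea\le Te^L\varepsilon_s^2/\tau^2,\qquad \mathbb E\operatorname{tr}A_+-\operatorname{tr}A\le e^L\varepsilon_s^2/\tau^2+d/T .$$
Hence the second summand of (6) changes in expectation by at most

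$$-\frac{b\bar\nu}{2dL}+\frac{2e^{-L}(T\varepsilon_s/\tau)^2+e^{-2L}}T\le-\frac{b\bar\nu}{2dL}+\frac1T . \tag{17}$$

The last inequality holds because $T\varepsilon_s/\tau\le20(200dL)^2$ and $C_L$ is large.

*Step 3: distance to the solution.* Let
$$W=\langle g,x-x^\circ\rangle=\tau\langle\widetilde g,z\rangle,\qquad \widetilde z=z-20b\,\psi(D)\omega .$$
Projection does not increase the $\widetilde A$-distance to $x^\circ$, and adding $I/T$ costs at most $4/T$. Since $(g',\omega')$ is independent of $\widetilde z$,
$$\mathbb E\|x_+-x^\circ\|_{A_+}^2\le\mathbb E\|\widetilde z\|^2+b\,\mathbb E\,\widetilde z^\top\Xi\widetilde z+4/T .$$
By (15), $\widetilde z^\top\Xi\widetilde z\le2z^\top\Xi z+2\|\widetilde z-z\|^2$. With (15)–(16), this gives

$$\mathbb E\|x_+-x^\circ\|_{A_+}^2\le\|z\|^2-\eta\,\mathbb E[wW]+\frac{2b}{\tau^2}\mathbb E[w^2W^2]+9600\,db^2\bar\nu+\frac4T . \tag{18}$$

By Lemma 2, $W=Y+S$ with $S\ge0$. If $S\le|Y|$, then $W^2\le4Y^2$. Otherwise $|W|\le2S$. In all cases, $w|W|\le\tau\|z\|w\sqrt a\le10\tau$. Therefore
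$$w^2W^2\le4Y^2+20\tau\,wS .$$
Since $\eta=40b/\tau$, the terms containing $S$ cancel:
$$-\eta\,\mathbb E[wW]+\frac{2b}{\tau^2}\mathbb E[w^2W^2]\le-\eta\Big(\Delta-\mathbb E[\nu Y]-\frac{s^2}{5\tau}\Big).$$
Here $s^2/(5\tau)\le\varepsilon_s/10$. Splitting at $|Y|=K$ gives
$$\mathbb E[\nu Y]\le K\bar\nu+s^pK^{1-p}=K\bar\nu+\varepsilon_s/8 .$$

*Step 4: summation.* Adding (17) and (18), we obtain
$$\mathbb E\Phi_+\le\Phi-\eta\Big(\Delta-\frac{\varepsilon_s}4\Big)+\Big(\eta K+9600\,db^2-\frac b{2dL}\Big)\bar\nu+\frac5T .$$
By (5), both $\eta K$ and $9600\,db^2$ are at most $b/(4dL)$. This proves (4) and Lemma 4.

For Theorem 1, (5) gives
$$T=\mathcal O\big(d^2L^2\sigma^2/\varepsilon^2+d^3L^3(\sigma/\varepsilon)^{p/(p-1)}\big),$$
uniformly in $p\ge2$. Each step costs $\mathcal O(L)$ calls, so Lemmas 1 and 3 give (7). For sub-Gaussian noise, take $p=2+\log(\sigma/\varepsilon)$ and multiply $\sigma$ and $B$ by $C\sqrt p$. □

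### A.4 Proofs of Theorems 2 and 3

Let $\pi^\circ$ be uniform on $\mathcal B$. For both rules, take
$$\Phi=\frac{\mathrm{KL}(\pi^\circ\|\pi)}{dL},\qquad \eta=\frac\lambda{dL}.$$
Then $\Phi\ge0$, and initially $\Phi\le1$. The bound on $\eta$ in Definition 4 holds for small $c$. By Lemmas 1 and 3, it remains to prove (4) and count calls.

*Theorem 2.* Convexity gives $\langle\nabla H_i(x_t),x-x_t\rangle_+\le|H_i(x)-H_i(x_t)|$. Apply the first part of (8) with $x\sim\pi$, and then Fubini's theorem:
$$\mathbb E\|g\|_\Sigma^2\le C_0\max_i\sup_{x\in X'}\mathbb E\big(H_i(x)-H_i(x_t)\big)^2\le36C_0B^2 .$$

Let $D=\langle g,\Sigma^{1/2}\omega\rangle$. Rotation invariance gives $\mathbb E_\omega q=\lambda wg$, where
$$w=\frac{\mathbb E_\omega[D\operatorname{clip}_{\tau_1}D]}{\mathbb E_\omega D^2}\in[0,1]$$
and $w=1$ if $g=0$. We have $(|D|-\tau_1)_+\le|D|^3/(4\tau_1^2)$ and $\mathbb E_\omega D^4\le3\|g\|_\Sigma^4$. Hence $1-w\le\|g\|_\Sigma^2/\tau_1^2$. Lemma 2 and the Cauchy–Schwarz inequality yield
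$$\mathbb E\big[w\langle g,x_t-x^\circ\rangle\big]\ge\mathbb E[wY]\ge\Delta-6\sqrt{C_0}\,sB/\tau_1 .$$

Since $\|q\|_\Sigma^2\le1/C_0$, the second part of (8) gives
$$dL(\Phi_+-\Phi)=\langle q,x^\circ-x_t\rangle+\log\mathbb E_{x\sim\pi}e^{-\langle q,x-x_t\rangle}\le\langle q,x^\circ-x_t\rangle+C_0\lambda^2dD^2 .$$
The expectation of the right side is at most $-\lambda(\Delta-C\lambda dB^2)$. For small $c$, this proves (4). There are $T=\mathcal O(d^2LB^2/\varepsilon^2)$ steps, each costing $\mathcal O(L)$ calls.

*Theorem 3.* The function $\log\Psi$ is concave and increasing, so $\pi$ remains log-concave. Also $\log\Psi(u)\ge u-(C_0+1)u^2$.

Let $U$ be centered and log-concave, and put $v=\mathbb EU_+=\mathbb EU_-$. If $v>0$, Jensen's inequality, the Cauchy–Schwarz inequality, and (8) give
$$\mathbb E\frac{U_+}{1+C_0U_+}\le\frac v{1+C_0v}\le\frac{v^2}{\mathbb E[U_-(1+U_-)]}\le\mathbb E\frac{U_-}{1+U_-}\le\mathbb E(1-e^{-U_-}).$$
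Thus $\mathbb E\Psi(U)\le1$, which is also true when $v=0$. The normalizing constant in (10) is therefore at most one.

Apply Lemma 2 at each $x\in\mathcal B$ and use monotonicity of $\Psi$:
$$dL\,\mathbb E(\Phi_+-\Phi)\le-\mathbb E_{x\sim\pi^\circ}\mathbb E\log\Psi\big(\lambda\langle g,x_t-x\rangle\big)\le-\lambda\Delta+(C_0+1)\lambda^2s^2 .$$
For small $c$, this proves (4). There are $T=\mathcal O(dL\sigma^2/\varepsilon^2)$ steps, each costing $\mathcal O(d+L)$ calls. □

### A.5 Common estimates and proof of Proposition 1

In both lower bounds, take $F_i\equiv-\sigma$ for $i\ge1$, and put
$$\sigma_0=\sigma/\ell^2,\qquad \mu=32\varepsilon/\sigma_0\le1 .$$
Let $Z$ be the largest absolute value among at most $1+\log_2d$ standard normal variables. For large $C_1$,

$$\log_2d\le\frac\ell{100},\qquad \|Z\|_{L_p}\le\frac\ell{100},\qquad \|(Z-\ell/4)_+\|_{L_p}\le e^{-\ell}\le\frac\mu{100d}. \tag{19}$$

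The last norm is bounded by $\|Z\|_{L_{2p}}\mathbb P(Z>\ell/4)^{1/(2p)}$, to which the Gaussian tail bound applies.

**Lemma 5 (Information needed for correlation).** *Let $n\ge1024$ and $\theta\sim N(0,I_n/n)$. Suppose that, given some data, $\theta$ is Gaussian with precision matrix $nI+\mathcal I$, where $\mathcal I\succeq0$. Put $\mathsf r=\operatorname{tr}[\mathcal I(nI+\mathcal I)^{-1}]$. If an estimate $\widehat a$ with $\|\widehat a\|\le1$ satisfies $\langle\theta,\widehat a\rangle\le-1/16$ with probability at least $1/2$, then $\mathbb E\mathsf r\ge n/1024$. Moreover, if $P$ projects orthogonally onto the complement of a subspace $\mathcal S$, then*

$$\mathsf r\le\min\{n,\ \dim\mathcal S+\operatorname{tr}(P\mathcal IP)/n\}. \tag{20}$$

*Proof.* The posterior mean $\widehat\theta$ satisfies
$$\mathbb E\|\widehat\theta\|^2=1-\mathbb E\operatorname{tr}(nI+\mathcal I)^{-1}=\mathbb E\mathsf r/n .$$
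The posterior covariance is at most $I/n$. Hence $1/512\le\mathbb E\langle\theta,\widehat a\rangle^2\le(\mathbb E\mathsf r+1)/n$. For (20), note that $\mathcal I(nI+\mathcal I)^{-1}$ is bounded above by both $I$ and $\mathcal I/n$. □

*Proof of Proposition 1.* Assume $\mathbb B\subseteq X\subseteq R\mathbb B$. Draw $\theta\sim N(0,I_d/d)$ once. With fresh $\zeta\sim N(0,I_d)$, let
$$F_0(x,\zeta)=\sigma_0\max\{\langle\mu\theta+\zeta,x\rangle,\ \ell(\|x\|-2)\}.$$
Suppose $1/2\le\|\theta\|\le2$, which has probability at least $0.9$.

For $\|x\|\le4$, the maximum is within $4Z$ of a deterministic number. For $\|x\|>4$, it exceeds its second entry by at most $d(Z-\ell/4)_+$. By (19), the centered $L_p$ norm of $F_0$ is at most $\sigma$. Also $|f_0|\le\sigma_0R(3+\ell)\le B$. Thus the instance satisfies Assumptions 1–2.

Evaluation at $-\theta/\|\theta\|$ gives $f_0^\star\le-15\varepsilon$. Since $f_0/\sigma_0$ dominates the mean of each entry, an $\varepsilon$-solution has $\|\widehat x\|\le2$ and $\langle\theta,\widehat x/2\rangle\le-1/16$.

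Reveal the first entry at every queried point. A query then observes $\mu\theta+\zeta$ on the span of its points. After $Q$ calls, the posterior is Gaussian with $\operatorname{tr}\mathcal I\le Q\mu^2$. Apply Lemma 5 with $n=d$, $\mathcal S=\{0\}$, and $\widehat a$ the projection of $\widehat x/2$ onto $\mathbb B$. It gives $Q\ge d^2/(1024\mu^2)$. □

### A.6 Proof of Theorem 4

Ignoring one coordinate if necessary, let $d=2n$ and write $x=(x^{(1)},x^{(2)})$. Fix $\kappa=2^J$ with $2\le\kappa\le\min\{B/\sigma,d\}$. We show that no algorithm succeeds with

$$N\le c\min\left\{\frac{n^3}{\ell^5\kappa^2},\ \frac{n^2\kappa^2}{\mu^2}\right\} \tag{21}$$

paired queries.

Draw $\theta\sim N(0,I_n/n)$ and an independent matrix $V\in\mathbb R^{n\times n}$ with independent $N(0,1/n)$ entries. Put $Ex=x^{(2)}-Vx^{(1)}$ and $\rho_j=2^j/\kappa$. Define
$$\overline U_0(x)=\mu\langle\theta,x^{(1)}\rangle,\qquad \overline U_j(x)=j\kappa\ell\Big(\sqrt{\|Ex\|^2+\rho_j^2}-2\rho_j\Big),\quad 1\le j\le J .$$
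A sample consists of independent standard Gaussians $\zeta_j\in\mathbb R^n$, $\zeta_j'\in\mathbb R^{2n}$, and $\zeta_j''\in\mathbb R$ for $0\le j\le J$. Set

$$U_j(x)=\overline U_j(x)+\rho_j^{-1}\langle\zeta_j,Ex\rangle+\langle\zeta_j',x\rangle+\zeta_j'',\qquad F_0=\sigma_0\max_{0\le j\le J}U_j . \tag{22}$$

Every sample function is convex.

*Step 1: the instance satisfies the assumptions.* Suppose $\|V\|_{\mathrm{op}}\le3$ and $1/2\le\|\theta\|\le2$. The probability of this event tends to one as $n\to\infty$. Fix $x\in\mathbb B$, and put $u=\|Ex\|\le4$ and $\overline U=\max_j\overline U_j(x)$. The standard deviation of $U_j(x)$ is at most $u/\rho_j+2$.

If $u<10J\rho_j$, this deviation is at most $12J$.

If $u\ge10J\rho_j$, then $j<J$ and the deviation is at most $2\kappa u$. In this case the next branch dominates:
$$\overline U_{j+1}(x)-\overline U_j(x)\ge\kappa\ell u-4J\kappa\ell\rho_j-2\ge\kappa\ell u/2 .$$
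Consequently $U_j(x)\le\overline U+8\kappa(Z-\ell/4)_+$.

The index attaining $\overline U$ must belong to the first case. Therefore
$$\big|\max_jU_j(x)-\overline U\big|\le12JZ+8\kappa(Z-\ell/4)_+ .$$
By (19), the right side has $L_p$ norm at most $\ell^2/4$. Thus the centered $L_p$ norm of $F_0$ is at most $\sigma$. Since $|\overline U|\le4J\kappa\ell+2$, we also have $|f_0|\le\kappa\sigma\le B$.

Now take $x^{(1)}=-\theta/(4\|\theta\|)$ and $x^{(2)}=Vx^{(1)}$. This point lies in $\mathbb B$ and has $Ex=0$. There, $-1/2\le\overline U_0\le-\mu/8$, while $\overline U_j\le-2\ell$ for $j\ge1$. Hence $\max_jU_j\le U_0+4(Z-\ell/4)_+$, and (19) gives $f_0^\star\le-3\varepsilon$.

Everywhere, $f_0(x)\ge32\varepsilon\langle\theta,x^{(1)}\rangle$. A successful algorithm therefore satisfies

$$\mathbb P\big(\langle\theta,\widehat x^{(1)}\rangle\le-1/16\big)\ge1/2 \tag{23}$$

under the unconditioned Gaussian prior.

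*Step 2: information about $V$.* Strengthen the oracle by revealing every $U_j$ at both points. We may assume that there are exactly $N$ queries and that $x^+\ne x^-$ in each. Let $\mathcal T$ be the resulting transcript, including the algorithm's seed.

Given $(V,\theta)$ and the query, the vectors $(U_j(x^+),U_j(x^-))$ are independent nondegenerate Gaussians. For $\lambda=(\lambda_+,\lambda_-)$, put $v=\lambda_+x^++\lambda_-x^-$ and $\lambda_0=\lambda_++\lambda_-$. The covariance $\Sigma_j$ of branch $j$ satisfies
$$\lambda^\top\Sigma_j\lambda=\|Ev\|^2/\rho_j^2+\|v\|^2+\lambda_0^2 .$$
Thus every $\Sigma_j$-unit vector $\lambda$ has

$$\|Ev\|\le\rho_j,\qquad \|v\|\le1,\qquad |\lambda_0|\le1 . \tag{24}$$

Choose a $\Sigma_j$-orthonormal basis $\lambda^1,\lambda^2$ and hold it fixed while differentiating. The trace of the Fisher information about $V$ in branch $j$ is
$$\sum_{\alpha=1}^2\big\|\nabla_V\big[\lambda^\alpha_+\overline U_j(x^+)+\lambda^\alpha_-\overline U_j(x^-)\big]\big\|_F^2+\frac12\sum_{\alpha,\alpha'=1}^2\big\|\nabla_V\big[(\lambda^\alpha)^\top\Sigma_j\lambda^{\alpha'}\big]\big\|_F^2 .$$
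By (24), each gradient in the second sum has norm at most $2/\rho_j\le2\kappa$.

For the first sum, put $w^\pm=Ex^\pm/(\|Ex^\pm\|^2+\rho_j^2)^{1/2}$. The gradient associated with $\lambda$ equals
$$-j\kappa\ell\big[w^-(v^{(1)})^\top+\lambda_+(w^+-w^-)(x^{+(1)})^\top\big].$$
Use $\lambda_+E(x^+-x^-)=Ev-\lambda_0Ex^-$ and the inequality $\big\|y/\|y\|-y'/\|y'\|\big\|\le2\|y-y'\|/\|y'\|$, applied to the vectors $(Ex^\pm,\rho_j)$. They give
$$|\lambda_+|\,\|w^+-w^-\|\le\frac{2(\rho_j+\|Ex^-\|)}{(\|Ex^-\|^2+\rho_j^2)^{1/2}}\le2\sqrt2 .$$
The gradient therefore has norm at most $4j\kappa\ell$. Summing over branches, one query has Fisher trace at most $\ell^5\kappa^2$. This holds for every $V$, however close the two points are.

The Gaussian logarithmic Sobolev inequality [Gross, 1975] states that
$$\operatorname{Ent}_V(\mathsf p)\le\frac1{2n}\mathbb E_V\frac{\|\nabla_V\mathsf p\|_F^2}{\mathsf p}$$
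for smooth positive $\mathsf p$. As in [Aras et al., 2019], apply it to the likelihood of the answers, with $\theta$ and the seed fixed, and integrate over the answers. The scores of successive queries are martingale differences, so their Fisher traces add. Since $V$ and $\theta$ are independent, the mutual information satisfies

$$\mathsf I(V;\mathcal T)\le\mathsf I(V;\mathcal T\mid\theta)\le\frac{N\ell^5\kappa^2}{2n}\le\frac{cn^2}2 . \tag{25}$$

*Step 3: few directions of the tube are found.* For each query, take a $1/\kappa$-net of the unit sphere of $\operatorname{span}(x^+,x^-)$. The union $\mathcal V$ of these nets is determined by $\mathcal T$ and can be chosen with at most $7\kappa N$ elements.

Call a sequence $v_1,v_2,\dots$ *aligned* if every term satisfies
$$\|Ev_i\|<r_i/10,\qquad r_i=\operatorname{dist}\big(v_i^{(1)},\operatorname{span}(v_1^{(1)},\dots,v_{i-1}^{(1)})\big).$$
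For a fixed sequence with all $r_i>0$, condition on the earlier vectors $Vv_j^{(1)}$. Then $Vv_i^{(1)}$ is Gaussian with covariance $r_i^2I/n$. Multiplying its maximal density by volume shows that it falls in a given ball of radius $r_i/10$ with probability at most $(e/100)^{n/2}\le e^{-n}$.

Let $n_0=\lceil10^{-4}n\rceil$, and let $\mathcal E$ be the event that $\mathcal V$ contains an aligned sequence of length $n_0$. Under the product of the laws of $V$ and $\mathcal T$, its probability is at most
$$(7\kappa N)^{n_0}e^{-nn_0}\le e^{-nn_0/2}.$$
Data processing for relative entropy and (25) now give
$$\mathbb P(\mathcal E)\le\frac{\mathsf I(V;\mathcal T)+\log2}{nn_0/2}\le10^{-4}$$
for small $c$ and large $n$.

Outside $\mathcal E$, take an aligned sequence in $\mathcal V$ that cannot be extended. Let $\mathcal S$ be the span of its first blocks, and let $P$ project onto $\mathcal S^\perp$. Then $\dim\mathcal S\le10^{-4}n$, and $\|Pv^{(1)}\|\le10\|Ev\|$ for all $v\in\mathcal V$. If also $\|V\|_{\mathrm{op}}\le3$, the net property and homogeneity give

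$$\|Pv^{(1)}\|\le10\|Ev\|+41\|v\|/\kappa \tag{26}$$

for every $v$ in the span of any one queried pair.

*Step 4: information about $\theta$.* Given $(V,\mathcal T)$, only branch $0$ contributes to the likelihood of $\theta$. The posterior is Gaussian with
$$\mathcal I=\mu^2\sum v^{(1)}(v^{(1)})^\top ,$$
where the sum contains the two $\Sigma_0$-normalized vectors $v$ of each query. Since $\rho_0=1/\kappa$, equations (24) and (26) give $\|Pv^{(1)}\|\le51/\kappa$. By (20) and (21),
$$\frac{\mathbb E\mathsf r}n\le\mathbb P(\mathcal E)+\mathbb P(\|V\|_{\mathrm{op}}>3)+10^{-4}+\frac{2\cdot51^2N\mu^2}{\kappa^2n^2}<\frac1{1024}$$
for small $c$ and large $n$. By Lemma 5, this contradicts (23).

*Step 5: choice of $\kappa$.* Put $\kappa_*=\min\{B/\sigma,(d\varepsilon^2/\sigma^2)^{1/4}\}$. The minimum in (12) equals $d^2\kappa_*^2\sigma^2/\varepsilon^2$.

If $\kappa_*\ge2$, take $\kappa$ to be the largest power of two not exceeding $\kappa_*$. Both entries in (21) are then at least a universal multiple of $\ell^{-5}d^2\kappa_*^2\sigma^2/\varepsilon^2$. If $\kappa_*<2$, the claim follows from Proposition 1 with $R=1$. □

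## B Open questions and scope boundaries

1. For large $B$, the second term of the paired complexity lies between $d^{5/2}\sigma/\varepsilon$ and $d^3(\sigma/\varepsilon)^{p/(p-1)}$. We do not determine it.
2. For $p=2$, Theorem 1 gives $\widetilde{\mathcal O}(d^3\sigma^2/\varepsilon^2)$. In that case we prove the rate $d^2\sigma^2/\varepsilon^2$ only for $B=\mathcal O(\sigma)$ or with at least $d+1$ points per sample.
3. Theorem 4 concerns pairs. The trade-off for $3\le k\le d$ is not settled.
4. When a small Lipschitz bound is available, the classical rate $dM^2D_X^2/\varepsilon^2$ can be better than (7).
5. We make no claim of optimal sequential depth, and we do not treat independent measurement errors added at the two points.
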